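# Tracking Random-Walk Parameters under Saturated Output Observations: Sharp Error Rates with Correlated and Unbounded Input Signals

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how well a random-walk parameter with known drift covariance can be tracked through a sensor that saturates on both sides. For Gaussian drift and noise and bounded thresholds, every estimator has mean square error at least of order $n^{2/3}$ at time $n$. This holds for all exogenous regressors, however large or correlated, whose norms have a bounded moment of order $-2/3$. In dimension at least two, a simple recursion attains this rate when the regressor directions have Lipschitz conditional densities satisfying moment and excitation conditions. It needs no prior parameter set, noise law or regressor law. Two further results are proved in the Gaussian case. With a fixed sensor, the best rate over all input designs, including feedback, is $n^{1/2}$. With freely movable thresholds and exogenous regressors, a one-bit filter obeys a Riccati bound with a dimension-free constant, and its error is bounded under the same excitation conditions.

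## I. INTRODUCTION

A main reason for estimating parameters recursively is that they change. The standard model of such change is a random walk. We study it when the output is seen through a saturating sensor:

$$\theta_{k+1}=\theta_k+\omega_{k+1},\qquad y_{k+1}=\phi_k^T\theta_k+e_{k+1},\qquad s_{k+1}=S_k(y_{k+1}).\tag{1}$$

Here $\theta_k\in\mathbb R^m$ is the parameter, $\omega_{k+1}$ its drift, $\phi_k$ the regressor, $e_{k+1}$ the noise and $s_{k+1}$ the observation. The sensor is

$$S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}\tag{2}$$

The case $l_k=u_k$ is a binary sensor.

For constant parameters the theory is well developed. Zhang and Guo proved consistency under weak excitation [2] and asymptotic efficiency [3]. In [1] they removed the projection and allowed unbounded correlated regressors, but kept a known bound on the parameter. For binary sensors and bounded persistently exciting regressors, Li et al. [4] obtained efficiency without such a bound. A random walk leaves every bounded set, so these results do not apply to (1).

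Without saturation, the Kalman filter tracks a random walk with bounded error under Guo's conditional excitation conditions [5], [6]. For one-bit data, Stein et al. [7] studied information bounds for an autoregressive parameter. Ribeiro et al. [8] derived a modified Riccati equation for movable thresholds from a Gaussian approximation, and Sukhavasi and Hassibi [9] showed that it need not describe the actual error. Work on drifting linear classifiers [12], [13] concerns the direction of the parameter and not its length. To our knowledge, the optimal order of the tracking error in (1) has not been determined.

Under the assumptions of Section II, including Gaussian drift and noise, we obtain the following picture.

| Setting | Mean square error |
|---|---|
| Bounded thresholds; exciting exogenous inputs that are not too small; $m\ge2$ | exactly of order $n^{2/3}$ |
| Fixed sensor; best input design, feedback allowed | exactly of order $n^{1/2}$ |
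| Freely movable thresholds; exciting exogenous inputs | bounded |

The first line is the main result. When $\|\theta_k\|$ is large, almost every output is saturated, and the data reveal little more than a direction. However, that direction diffuses at a speed inversely proportional to $\|\theta_k\|$. Our algorithm reads the length from the size of its own directional corrections. The lower bound shows that no method improves on the resulting rate.

Section II lists the assumptions. Section III gives the algorithm and the theorems, which are proved in Section IV. Section V treats the signals used in [1], and Section VI concludes.

## II. NOTATIONS AND ASSUMPTIONS

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm, $I_A$ for an indicator, and $\mu$ for the uniform probability on the unit sphere. Put

$$\rho_k=\|\theta_k\|,\qquad v_k=\theta_k/\rho_k,\qquad x_k=\phi_k/\|\phi_k\|,$$

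where $0/0$ denotes a fixed unit vector. Positive constants $c,C$ may change from line to line. They may depend on the model and on moment orders, but not on time indices or on the scale $R$ used below.

*Assumption 1:* The vector $\theta_0$ is deterministic. The $\omega_k$ are i.i.d. with mean zero, covariance $I$ and all moments finite. Also $\sup_k\|e_k\|_p<\infty$ for every $p$. There is an external random element $\xi$ such that $\xi$, $\{\omega_k\}$ and $\{e_k\}$ are independent, and $\phi_k$ and $S_k$ are measurable with respect to $\mathcal F_k=\sigma(\xi,s_1,\dots,s_k)$.

Any known positive definite drift covariance reduces to $I$ by a change of coordinates. An *estimator* is any $\mathcal F_n$-measurable $\hat\theta_n$, with error $\tilde\theta_n=\theta_n-\hat\theta_n$. The regressors are *exogenous* if they are functions of $\xi$ alone.

*Assumption 2:* We have $L_k\le l_k\le u_k\le U_k$ and $L_k<U_k$. Moreover, $|l_k|,|u_k|\le c_0$ for a constant $c_0$.

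Let $\mathcal G_k$ be generated by $\omega_1,\dots,\omega_k$, by $e_1,\dots,e_{k+1}$, and by $(\phi_i,S_i)$ for $i<k$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$.

*Assumption 3:* There are Lipschitz functions $p_k$ on the sphere such that, for all Borel sets $B$,

$$\mathbb P(\|\phi_k\|\ge1,\ x_k\in B\mid\mathcal G_k)=\int_Bp_k\,d\mu .$$

Put $\lambda_k=\min p_k\in[0,1]$ and $\Lambda_k=1+\max p_k+\operatorname{Lip}(p_k)$. Then $\sup_k\|\Lambda_k\|_p<\infty$ for every $p$, and for some $K,\alpha>0$,

$$\mathbb E\exp\Big(-\sum_{i=j}^{k-1}\lambda_i\Big)\le Ke^{-2\alpha(k-j)},\qquad 0\le j\le k.\tag{3}$$

*Assumption 4:* The drift is $N(0,I)$, and the $e_k$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

*Remark 1:* The form of (3) follows [6]. Assumption 3 allows correlated, nonstationary and unbounded regressors, and it allows feedback; see Section V. Assumption 4 is not needed for Algorithm 1.

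## III. MAIN RESULTS

### A. Algorithm

Let $\chi_{k+1}=1$ if $s_{k+1}=U_k$, and $\chi_{k+1}=-1$ otherwise.

**Algorithm 1:** Starting from any unit vector $\hat v_0$, compute

$$a_k=x_k^T\hat v_k\,I_{\{\|\phi_k\|\ge1,\ \chi_{k+1}x_k^T\hat v_k<0\}},\qquad \hat v_{k+1}=\hat v_k-2a_kx_k.\tag{4}$$

For $j\ge1$, with $T_j=j^3-(j-1)^3$ and $1/0=\infty$, put

$$M_j=\sum_{k=(j-1)^3}^{j^3-1}a_k^2,\qquad \hat\rho_j=\min\Big\{\sqrt{\frac{(m-1)T_j}{2M_j}},\ j^{8/5}\Big\}.\tag{5}$$

The estimate is $\hat\theta_n=\hat\rho_j\hat v_n$ for $j^3\le n<(j+1)^3$.

Each step costs $O(m)$ operations, and $\|\hat v_k\|=1$ for all $k$. The reflection (4) goes back to Motzkin and Schoenberg [10]. It was analyzed as a modified perceptron in [11] and applied to drifting classifiers in [12]. The new ingredient is the length estimate (5).

### B. Tracking results

Put $d_k=\|\hat v_k-v_k\|$. The first lemma controls the direction. A related cube-root law appears in the statistical physics of drifting rules [13].

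**Lemma 1:** Let $m\ge2$ and let Assumptions 1–3 hold. For every $p\ge1$ and $1\le R\le k$,

$$\|d_kI_{\{\rho_k\ge R\}}\|_p\le CR^{-2/3}.$$

The second lemma is the energy balance behind (5). Its leading terms do not involve the law of the regressors.

**Lemma 2:** Under the same conditions, let $1\le R\le k_0$ and $T\ge R^{2/3}$, and put $A=\{\rho_k\ge R\text{ for }k_0\le k\le k_0+T\}$. Then

$$\Big\|I_A\sum_{k=k_0}^{k_0+T-1}\Big(2a_k^2-\frac{m-1}{\rho_k^2}\Big)\Big\|_4\le \frac{CT}{R^2}\,\epsilon(R,T),\qquad \epsilon(R,T)=\frac{R^{1/3}}{\sqrt T}+R^{-1/3}.$$

**Theorem 1:** Let $m\ge2$ and let Assumptions 1–3 hold. Then Algorithm 1 satisfies

$$\mathbb E\|\tilde\theta_n\|^2=O(n^{2/3}).$$

**Theorem 2:** Let Assumptions 1, 2 and 4 hold. Suppose that the regressors are exogenous and that $\limsup_k\mathbb E\|\phi_k\|^{-2/3}<\infty$. Then there is $c>0$ such that, for all large $n$, every estimator satisfies

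$$\mathbb E\|\tilde\theta_n\|^2\ge cn^{2/3}.$$

**Corollary 1:** Under the hypotheses of both theorems, the minimum mean square error is of order $n^{2/3}$, and Algorithm 1 attains it up to a constant factor.

*Remark 2:* In Theorem 2 the estimator may know $\theta_0$ and all the laws, the bounded thresholds may be chosen by feedback, and the regressors may grow arbitrarily fast. Theorem 1 allows colored noise of unknown law. It also covers a noiseless sign sensor, through which the length of a *constant* parameter cannot be identified at all.

**Theorem 3:** Let Assumptions 1, 2 and 4 hold.

(i) There is $c>0$ such that, for all large $n$, every feedback law for the regressors and every estimator satisfy $\mathbb E\|\tilde\theta_n\|^2\ge cn^{1/2}$.

(ii) For a fixed sensor, there are deterministic regressors, tending to zero, and an estimator with $\mathbb E\|\tilde\theta_n\|^2=O(n^{1/2})$.

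Thus the negative moment condition in Theorem 2 cannot be dropped, and no input design keeps the error bounded.

Finally, suppose that $u_k$ can be placed anywhere, with the rest of the sensor following it. Let $\theta_0$ be known. Condition on $\phi_0,\dots,\phi_k$ and on $(u_i,\chi_{i+1})_{i<k}$. Let $\hat\theta_k$ be the conditional mean of $\theta_k$, and $F_k$ the conditional distribution function of $y_{k+1}$. Using fresh randomness, draw

$$u_k\ \text{ from the density proportional to }\ \sqrt{F_k(t)(1-F_k(t))}.\tag{6}$$

**Theorem 4:** Let Assumptions 1 and 4 hold, and Assumption 2 without the bound $c_0$. For arbitrary exogenous regressors, this filter satisfies $\mathbb E[\tilde\theta_n\tilde\theta_n^T\mid\{\phi_k\}]\le\bar P_n$, where $\bar P_0=0$ and

$$\bar P_{k+1}=\bar P_k+I-\frac1{20}\,\frac{\bar P_k\phi_k\phi_k^T\bar P_k}{\sigma^2+\phi_k^T\bar P_k\phi_k}.\tag{7}$$

If Assumption 3 also holds, then $\sup_n\mathbb E\|\tilde\theta_n\|^2<\infty$.

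*Remark 3:* Replacing $1/20$ by $1$ gives the Kalman filter for unsaturated outputs. Replacing it by $2/\pi$ gives the approximation of [8]. Theorem 4 is a rigorous bound of that form, but its filter uses the exact posterior and is not a finite-dimensional recursion.

## IV. PROOF OF MAIN RESULTS

We use the following known facts.

**Lemma 3:**

(a) ([15]) Martingale differences $X_k$ with conditional variances $V_k$ satisfy $\mathbb E(\sum X_k)^4\le C\,\mathbb E(\sum V_k)^2+C\sum\mathbb EX_k^4$. Under Assumption 1, $\max_{i\le T}\|\theta_{k+i}-\theta_k\|$ has $L_p$ norm at most $C\sqrt T$.

(b) ([16]) Under Assumption 1, the law of $(\theta_k-\theta_0)/\sqrt k$ differs from $N(0,I)$ by at most $Ck^{-1/2}$ on convex sets. Hence $\mathbb P(\rho_k\le t)\le C(t^2/k+k^{-1/2})$ if $m\ge2$.

(c) ([17]) Let $\psi$ be standard Gaussian in a Euclidean space with norm $|\cdot|$. Let the vector field $Z$ and the function $F$ be locally Lipschitz and, together with their derivatives, of polynomial growth. The divergence $\delta=\langle\psi,Z\rangle-\operatorname{tr}DZ$ satisfies

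$$\mathbb E[\delta F]=\mathbb E\langle Z,\nabla F\rangle,\qquad \mathbb E\delta^2\le\mathbb E|Z|^2+\mathbb E\|DZ\|_{HS}^2 .$$

(d) ([18], [19]) Linear images of log-concave laws are log-concave. A log-concave density $f$ on $\mathbb R$ with distribution function $F$ and variance $V$ satisfies $f\ge\min(F,1-F)/\sqrt{3V}$.

Condition (3) enters only through the next lemma.

**Lemma 4:** Assume (3) and let $0<h\le1$. Let $W_k\ge0$ be $\mathcal G_k$-adapted, and suppose that for $k\ge k_0$,

$$\mathbb E_kW_{k+1}\le e^{h(\alpha/2-\lambda_k)}W_k+hB_k,\qquad B_k\ge0,\quad \mathbb EB_k\le b.$$

Then $(\mathbb EW_k^{1/2})^2\le C(e^{-\alpha h(k-k_0)/2}\,\mathbb EW_{k_0}+b)$, where $C$ depends only on $K$ and $\alpha$.

*Proof.* Let $D_{k_0}=0$ and $D_{k+1}=(D_k+\alpha-\lambda_k)^+$, which is $\mathcal G_k$-measurable. Then $W_k'=e^{-hD_k}W_k$ satisfies $\mathbb E_kW'_{k+1}\le e^{-\alpha h/2}W'_k+hB_k$. So $\mathbb EW_k'$ obeys the stated bound.

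Since $D_k=\max_{k_0\le j\le k}\sum_{i=j}^{k-1}(\alpha-\lambda_i)$, condition (3) gives $\mathbb Ee^{hD_k}\le K/(1-e^{-\alpha})$. The Cauchy–Schwarz inequality completes the proof. ∎

### A. Proof of Lemma 1

Fix $R\ge1$, work on $\{\rho_k\ge R\}$, and drop the index $k$. Put

$$\eta=R^{-2/3},\qquad \nu=1+c_0+|e_{k+1}|,\qquad \beta=\nu/R,\qquad d_+=\|\hat v_{k+1}-v_k\|.$$

It suffices to treat integer $p$.

*The reflection step.* By (4),

$$d_+^2=d^2+4a\,x^Tv.\tag{8}$$

On the sphere, define the wedge $\mathcal W=\{x:(x^T\hat v)(x^Tv)<0\}$ and the band $\mathcal B=\{x:|x^Tv|\le\beta\}$. If $\|\phi\|\ge1$ and $x\notin\mathcal B$, then $|y_{k+1}|>c_0$ and $\chi_{k+1}=\operatorname{sign}(x^Tv)$. In that case $a=x^T\hat v\,I_{\mathcal W}(x)$. Also

$$\mu(\mathcal W)\le Cd,\qquad\mu(\mathcal B)\le C\beta,\qquad |x^Tv|,\,|x^T\hat v|\le d+\beta\ \text{ on }\mathcal W\cup\mathcal B.\tag{9}$$

In particular, $d_+\le3(d+\beta)$.

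Let $\gamma\in[d,\pi d/2]$ be the angle between $v$ and $\hat v$. In a plane containing both, choose polar coordinates $(r,t)$ for the projection of $x$ such that

$$x^T\hat v=r\sin t,\qquad x^Tv=-r\sin(\gamma-t).\tag{10}$$

Under $\mu$, the angle $t$ is uniform and independent of $r$ and of the component of $x$ orthogonal to the plane. The wedge corresponds to $t\in(0,\gamma)\cup(\pi,\pi+\gamma)$.

The set $\{r\ge1/2,\ \gamma/3\le t\le2\gamma/3\}$ has measure at least $cd$. On it, both quantities in (10) have modulus at least $d/10$. If $d>10\beta$ and $\|\phi\|\ge1$, then (8) gives $d_+^2\le0.96\,d^2$ there.

Outside $\mathcal B$ we always have $d_+\le d$. On $\mathcal B$ we have $d_+^2\le d^2+4\beta(d+\beta)$. Hence, for some $c_1\in(0,1]$,

$$\mathbb E_kd_+^{2p}\le d^{2p}-c_1\lambda d^{2p+1}+C\Lambda\beta^2(d+\beta)^{2p-1}.$$

The last term also absorbs the case $d\le10\beta$.

Now $d^{2p+1}\ge\eta d^{2p}-\eta^{2p+1}$ and $\beta\le\nu\eta$. Young's inequality gives, for each $\varepsilon>0$,

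$$\mathbb E_kd_+^{2p}\le(1-c_1\eta\lambda+\varepsilon\eta)d^{2p}+C_\varepsilon\eta^{2p+1}(\Lambda\nu^2)^{2p}.\tag{11}$$

*The drift step.* Let $\mathbb E'$ denote expectation over $\omega_{k+1}$ alone. We have $\|v_{k+1}-v\|\le2\|\omega_{k+1}\|/\rho$. The map $\theta\mapsto\theta/\|\theta\|$ has Laplacian $-(m-1)v/\rho^2$. Its second-order Taylor remainder is at most $C\|\omega_{k+1}\|^3/\rho^3$, by Taylor's theorem if $\|\omega_{k+1}\|\le\rho/2$ and trivially otherwise. Thus

$$\mathbb E'v_{k+1}-v=-\frac{m-1}{2\rho^2}\,v+O(\rho^{-3}).$$

Put $\Delta=d_{k+1}^2-d_+^2=-2\hat v_{k+1}^T(v_{k+1}-v)$. Since $\hat v_{k+1}^Tv=1-d_+^2/2$ and $|d_{k+1}-d_+|\le\|v_{k+1}-v\|$,

$$\Big|\mathbb E'\Delta-\frac{m-1}{\rho^2}\Big|\le C\Big(\frac{d_+^2}{R^2}+\frac1{R^3}\Big),\qquad \mathbb E'|\Delta|^q\le C\Big(\frac{d_+}R+\frac1{R^2}\Big)^q.\tag{12}$$

Expanding $(d_+^2+\Delta)^p$ and using $R^{-2}=\eta^3$, we obtain

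$$\mathbb E'd_{k+1}^{2p}\le d_+^{2p}+C\eta^3(d_++\eta)^{2p-2}\le(1+\varepsilon\eta)d_+^{2p}+C_\varepsilon\eta^{2p+1}.\tag{13}$$

*Iteration.* Let $k_0=k-\lfloor R\rfloor$ and $A_i=\{\rho_j\ge R\text{ for }k_0\le j\le i\}$. By (11) and (13) with $\varepsilon=c_1\alpha/4$, Lemma 4 applies to $W_i=(d_i/\eta)^{2p}I_{A_i}$ with $h=c_1\eta$ and $b=C$. The initial term is at most $Ce^{-cR^{1/3}}R^{4p/3}\le C$. So $\|d_kI_{A_k}\|_p\le C\eta$.

On $\{\rho_k\ge2R\}\setminus A_k$, the walk moves a distance $R$ within $R$ steps. By Lemma 3(a), this has probability $O(R^{-q})$ for every $q$. Since $d_k\le2$, we get $\|d_kI_{\{\rho_k\ge2R\}}\|_p\le C\eta$. Replacing $R$ by $R/2$ proves the lemma for $R\ge2$, and it is trivial for $R<2$. ∎

### B. Proof of Lemma 2

Keep the preceding notation. By (8), on $\{\rho_k\ge R\}$,

$$2a_k^2-\frac{m-1}{\rho_k^2}=d_k^2-d_{k+1}^2+\zeta_k,\qquad \zeta_k=2a(a+2x^Tv)+\Big(\Delta-\frac{m-1}{\rho^2}\Big).\tag{14}$$

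Put $\zeta_k=0$ on $\{\rho_k<R\}$. The key cancellation is

$$\int_0^\gamma\sin t\,\big(\sin t-2\sin(\gamma-t)\big)\,dt=\frac{\gamma^3}3-2\cdot\frac{\gamma^3}6+O(\gamma^5)=O(\gamma^5).$$

Along each arc of the wedge, $p_k$ varies by at most $\Lambda\gamma$. So (10) gives

$$\Big|\int_{\mathcal W}(x^T\hat v)(x^T\hat v+2x^Tv)\,p_k\,d\mu\Big|\le C\Lambda d^4.$$

By (9), the band changes $\mathbb E_k[a(a+2x^Tv)]$ from this integral by at most $C\Lambda\beta(d+\beta)^2$. Using (12), $d_+\le3(d+\beta)$ and $\beta\ge1/R$, we find, for $q=2,4$,

$$|\mathbb E_k\zeta_k|\le C\Lambda\big(d^4+\beta(d+\beta)^2\big),\qquad \mathbb E_k|\zeta_k|^q\le C\Lambda(d+\beta)^{2q+1}+C\Big(\frac{d+\beta}R\Big)^q.$$

By Lemma 1, $(d+\beta)I_{\{\rho_k\ge R\}}$ is $O(\eta)$ in every $L_p$. Hölder's inequality therefore gives

$$\|\mathbb E_k\zeta_k\|_4\le CR^{-7/3},\qquad\|\mathbb E_k\zeta_k^2\|_2\le C\eta^5,\qquad\mathbb E\zeta_k^4\le C\eta^9 .$$

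Since $T\eta\ge1$, Lemma 3(a) yields

$$\Big\|\sum_{k=k_0}^{k_0+T-1}\zeta_k\Big\|_4\le C\big(TR^{-7/3}+\sqrt T\eta^{5/2}\big)=CTR^{-2}\epsilon(R,T).$$

On $A$, the remaining terms of (14) telescope. Their sum has $L_4$ norm at most $C\eta^2\le C\sqrt T\eta^{5/2}$. ∎

### C. Proof of Theorem 1

Let $n$ be large, with $j^3\le n<(j+1)^3$. Put $k_0=(j-1)^3$, $T=T_j\asymp n^{2/3}$, $r=\rho_{k_0}$ and

$$\Omega=\max_{k_0\le k\le n}\|\theta_k-\theta_{k_0}\|.$$

Then $\|\Omega\|_p\le Cn^{1/3}$, $\|r\|_p\le C\sqrt n$, and

$$\|\tilde\theta_n\|\le|\hat\rho_j-r|+\Omega+\rho_nd_n.$$

Below, $R$ runs over $1,2,4,\dots$. Lemma 1 and $\mathbb P(\rho_n\ge R)\le Cn^3/R^6$ give

$$\mathbb E\rho_n^2d_n^2\le C+C\sum_{R\le n}R^{2/3}\,\mathbb P(\rho_n\ge R)^{1/2}=O(n^{1/3}).$$

It remains to bound $\mathbb E(\hat\rho_j-r)^2$. The event $r>j^{8/5}\asymp n^{8/15}$ contributes $O(1)$. Outside it, $(\hat\rho_j-r)^2\le n^{16/15}$, so we may discard events of total probability $O(n^{-2/5})$. By Lemma 3(b), this includes $\{r\le n^{3/10}\}$. Split what remains into the classes $E_R=\{2R<r\le4R\}$.

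*Case 1: $n^{3/10}<r\le n^{7/20}$.* Let $T'=\lfloor n^{11/20}\rfloor\le T$. Discard the event that the walk moves more than $n^{3/10}/4$ in the $T'$ steps after $k_0$. On $E_R$ we then have $R\le\rho_k\le5R$ during those steps.

By Lemma 2, $2M_j\ge T'/(50R^2)$ on $E_R$, except with probability $C\epsilon(R,T')^4\le CR^{-4/3}$. These probabilities sum to $O(n^{-2/5})$. Otherwise,

$$\hat\rho_j^2+r^2\le CTR^2/T'\le Cn^{2/3+3/20}.$$

Case 1 has probability $O(n^{-3/10})$ by Lemma 3(b), so its contribution is $O(n^{2/3})$.

*Case 2: $n^{7/20}<r\le j^{8/5}$.* Discard $\{\Omega>n^{7/20}/4\}$, and let $E_R'$ be the remaining part of $E_R$. Define

$$\bar\rho=\Big(\frac1T\sum_{k=k_0}^{k_0+T-1}\rho_k^{-2}\Big)^{-1/2},\qquad \Xi=\frac{2M_j\bar\rho^2}{(m-1)T}-1.$$

On $E'_R$ we have $|\bar\rho-r|\le\Omega$ and $\bar\rho\le5R$. Lemma 2 gives $\|\Xi I_{E'_R}\|_4\le C\epsilon(R,T)$. The sum of $\epsilon(R,T)^4$ over the present range of $R$ is $O(n^{-2/5})$, so we may discard $\{|\Xi|>1/2\}$.

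The square root in (5) equals $\bar\rho(1+\Xi)^{-1/2}$. Truncation at $j^{8/5}\ge r$ does not move it away from $r$. Hence $|\hat\rho_j-r|\le5R|\Xi|+\Omega$. Finally,

$$\sum_RR^2\,\mathbb E[\Xi^2I_{E_R'}]\le C\sum_R\Big(\frac{R^{8/3}}T+R^{4/3}\Big)\min\Big\{1,\frac{n^{3/2}}{R^3}\Big\}=O(n^{2/3}).\qquad∎$$

### D. Proof of Theorem 2

We use a Bayesian Cramér–Rao inequality in which the direction of differentiation depends on the parameter, in the spirit of [14]. The main task is to construct that direction.

*Step 1: information in one observation.* Write $\Theta=(\theta_1,\dots,\theta_n)$ and $z_k=\phi_k^T\theta_k$. Given $\mathcal F_k$ and $\Theta$, the score of $s_{k+1}$ with respect to $z_k$ is

$$g_k=\sigma^{-2}\,\mathbb E[e_{k+1}\mid\mathcal F_{k+1},\Theta].$$

It has conditional mean zero and conditional variance $J_k\le\sigma^{-2}$.

If $|z_k|>2c_0$, the observation is constant outside an event $E$ of conditional probability at most $\frac12e^{-z_k^2/(8\sigma^2)}$. As the noise is centered, $\sigma^4J_k\le2\,\mathbb E[e_{k+1}^2I_E\mid\mathcal F_k,\Theta]$. Consequently, in all cases,

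$$J_kz_k^2\le C/(1+z_k^2).\tag{15}$$

*Step 2: the information inequality.* Let $n/2\le k_0<n$. Suppose that $X_1,\dots,X_n$ and $\delta\in L_2$ are functions of $(\xi,\Theta)$ with

$$X_k=0\ \ (k\le k_0),\qquad X_n=\theta_n,\qquad|\phi_k^TX_k|\le3|z_k|.\tag{16}$$

Suppose also that, conditionally on $\xi,\theta_1,\dots,\theta_{k_0}$, we have $\mathbb E[\delta F]=\mathbb E\sum_kX_k^T\nabla_{\theta_k}F$ for functions $F(\Theta)$ as in Lemma 3(c).

We may assume $\mathbb E\|\tilde\theta_n\|^2<\infty$. For a fixed observation record, the likelihood $q(\Theta)$ is smooth and bounded, with bounded gradient. Apply the identity to $F=v_{k_0}^T(\theta_n-\hat\theta_n)q(\Theta)$, and then integrate over the records and the conditioning variables. All terms are integrable by (15) and (16). The result is

$$\mathbb E\Big[v_{k_0}^T\tilde\theta_n\Big(\delta-\sum_{k_0<k<n}g_k\phi_k^TX_k\Big)\Big]=\mathbb E[v_{k_0}^T\theta_n]=\mathbb E\rho_{k_0}\ge c\sqrt n.$$

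Given $(\xi,\Theta)$, the terms $g_k\phi_k^TX_k$ are martingale differences. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\tilde\theta_n\|^2\ge\frac{cn}{\mathbb E\delta^2+\sum_{k_0<k<n}\mathbb E(1+z_k^2)^{-1}}.\tag{17}$$

So far, arbitrary feedback is allowed.

*Step 3: dilating the path on a coarse grid.* Take $H$ blocks of length $N$. Put $k_0=n-HN$, $t_i=k_0+iN$ and $b_k=(k-k_0)/(HN)$.

On each block write $\theta_k=\bar\theta_k+\psi_k$, where $\bar\theta$ interpolates the grid values $\theta_{t_i}$ linearly. The vectors $\bar\omega_i=(\theta_{t_{i+1}}-\theta_{t_i})/\sqrt N$ are standard Gaussian. The bridge $\psi$ on a block is standard Gaussian in the space $\mathcal H$ of paths vanishing at both ends, with norm $|h|^2=\sum\|h_{k+1}-h_k\|^2$. All the $\bar\omega_i$ and all the bridges are independent of each other and of the path up to $k_0$.

Let $Y$ interpolate the values $b_{t_i}\theta_{t_i}$ linearly. As a vector field, it moves $\bar\omega_i$ at the rate $b_{t_{i+1}}\bar\omega_i+\theta_{t_i}/(H\sqrt N)$ and leaves the bridges fixed. Its divergence is

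$$\delta_Y=\sum_{i=0}^{H-1}\Big[b_{t_{i+1}}(\|\bar\omega_i\|^2-m)+\frac{\bar\omega_i^T\theta_{t_i}}{H\sqrt N}\Big].$$

The summands are martingale differences, so

$$\mathbb E\delta_Y^2\le2mH+\frac{Cn}{HN}.\tag{18}$$

*Step 4: refining the grid near the threshold.* Now let the regressors be exogenous, fix $\xi$, and take $N=H=\lfloor n^{1/3}\rfloor$. For large $n$, the regressors in these blocks are nonzero almost surely. On block $i$, with $\tau=(k-t_i)/N$, define

$$G_k=b_k\theta_k-Y_k=b_k\psi_k-\tau(1-\tau)N^{-1/2}\bar\omega_i,\qquad V=N^{-1/2}\max_k\|\psi_k\|+\|\bar\omega_i\|.$$

Then $G\in\mathcal H$, $\max_k\|G_k\|\le V\sqrt N$ and $|G-b\psi|\le V$. Since $\max_k\|h_k\|\le\sqrt N|h|$ on $\mathcal H$, the function $V$ is 1-Lipschitz in $\psi$, and multiplication by $b$ has norm at most 2 on $\mathcal H$. Each moment of $V$ is bounded uniformly in $n$.

For $j\ge0$, let

$$\mathcal A_j=\{k\in(t_i,t_{i+1}):\ |x_k^T\bar\theta_k|\le2(j+1)\sqrt N\}.$$

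Let $\Pi_j$ be linear interpolation through $\mathcal A_j$ and the two ends of the block. It is an orthogonal projection of $\mathcal H$ of rank $m\,\#\mathcal A_j$. It does not increase the maximum norm and does not depend on $\psi$. Put

$$Z=\sum_{j\ge0}(1-|V-j|)^+\,\Pi_jG,\qquad X=Y+Z.$$

The weights in this sum add up to one.

We check the last condition in (16); the first two are clear, with $X_k=0$ before $k_0$. At grid points, $X_k=b_k\theta_k$. At other times there are two cases.

- If $|x_k^T\bar\theta_k|\le2V\sqrt N$, then $k\in\mathcal A_j$ for every $j$ of positive weight. So $Z_k=G_k$ and $X_k=b_k\theta_k$.
- Otherwise $|x_k^T\theta_k|\ge V\sqrt N$, while $\|X_k-b_k\theta_k\|=\|Z_k-G_k\|\le2V\sqrt N$.

In both cases $|\phi_k^TX_k|\le3|z_k|$.

*Step 5: the cost of the refinement.* Let $\delta_i$ be the divergence of $Z$ with respect to the bridge of block $i$. At most two weights are nonzero near almost every point. Hence

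$$|Z|^2+\|DZ\|_{HS}^2\le CV^2+C\sum_{j\ge0}I_{\{|V-j|\le1\}}\big(|\Pi_j(b\psi)|^2+\#\mathcal A_j\big).$$

Given the grid values, the fourth moment of $|\Pi_j(b\psi)|$ is at most $C(\#\mathcal A_j)^2$, and the law of $V$ depends only on $\bar\omega_i$. Moreover, $\theta_{t_i}$ is independent of $\bar\omega_i$ and is Gaussian with covariance $t_iI\ge(n/2)I$. Therefore

$$\mathbb E[\#\mathcal A_j\mid\bar\omega_i]\le CN\,\frac{(j+1)\sqrt N}{\sqrt n}\le C(j+1).$$

Lemma 3(c), the conditional Cauchy–Schwarz inequality and Jensen's inequality now give

$$\mathbb E\delta_i^2\le C+C\sum_{j\ge0}(j+1)\,\mathbb P(V\ge j-1)^{1/2}\le C.$$

Given the grid values, the $\delta_i$ are independent and centered. So $\delta=\delta_Y+\sum_i\delta_i$ satisfies $\mathbb E\delta^2\le Cn^{1/3}$, by (18). The identity required in Step 2 follows by applying Lemma 3(c) separately to the grid increments and to each bridge. No regularity of $Z$ in the grid values is needed.

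Finally, given $\xi$, the variable $z_k$ is Gaussian with variance $k\|\phi_k\|^2$. Thus

$$\mathbb E(1+z_k^2)^{-1}\le C\,\mathbb E\min\Big\{1,\frac1{\sqrt n\|\phi_k\|}\Big\}\le Cn^{-1/3}\,\mathbb E\|\phi_k\|^{-2/3}.$$

There are at most $n^{2/3}$ such terms in (17). Its denominator is therefore $O(n^{1/3})$. ∎

### E. Proof of Theorem 3

(i) In Step 3 take $N=1$ and $H=\lfloor\sqrt n\rfloor$. Then $X_k=Y_k=b_k\theta_k$ satisfies (16) for all regressors. By (18), the denominator in (17) is $O(\sqrt n)$.

(ii) Let $u$ be the upper threshold, $\varepsilon=\sigma/20$, and $\Phi$ the standard normal distribution function. For $j^2\le k<(j+1)^2$, let $\phi_k$ cycle through the coordinate vectors multiplied by $\varepsilon/j$. We use this block when $(j+1)^2\le n<(j+2)^2$, with $j$ large.

Fix a coordinate $i$ and put $z=(\varepsilon\theta_{n,i}/j-u)/\sigma$. This variable is Gaussian with bounded mean and variance at most $9/400$. Hence $\mathbb Ee^{16z^2}\le C$.

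Let $\Phi(\hat z)$ be the frequency of $\chi=1$ among the samples of coordinate $i$ in the block, clipped to $[1/j,1-1/j]$. There are of order $j$ such samples, and they are independent given $\Theta$. Their success probabilities differ from $\Phi(z)$ by $O(j^{-1/2})$ in every $L_p$. So $\|\Phi(\hat z)-\Phi(z)\|_{16}\le Cj^{-1/2}$.

Since $\Phi'\ge ce^{-z^2}$ on $[z-1,z+1]$,

$$\min(1,|\hat z-z|)\le\Gamma:=Ce^{z^2}|\Phi(\hat z)-\Phi(z)|,\qquad\|\Gamma\|_8\le Cj^{-1/2}.$$

Also $\hat z^2\le C\log j$. It follows that

$$\mathbb E(\hat z-z)^2\le\mathbb E\Gamma^2+\mathbb E[\Gamma^4(\hat z-z)^2]\le C/j.$$

The estimate $j(\sigma\hat z+u)/\varepsilon$ of $\theta_{n,i}$ therefore has mean square error $O(j)=O(\sqrt n)$. ∎

### F. Proof of Theorem 4

Condition on the regressors and on the thresholds and bits before step $k$. The posterior of the parameter path is a Gaussian law multiplied by the factors $\Phi(\chi_{i+1}(\phi_i^T\theta_i-u_i)/\sigma)$, so it is log-concave. Let $P_k$ be the posterior covariance of $\theta_k$. Then $y_{k+1}$ is log-concave with variance $V=\sigma^2+\phi_k^TP_k\phi_k$.

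Write $w(t)=\sqrt{F_k(t)(1-F_k(t))}$ and $\bar w=\int w\,dt$. By Lemma 3(d),

$$\bar w\le\sqrt{3V}\int_0^1\frac{\sqrt{p(1-p)}}{\min(p,1-p)}\,dp=\Big(1+\frac\pi2\Big)\sqrt{3V}\le\sqrt{20V}.$$

Let $c_t=\operatorname{Cov}(\theta_k,I_{\{y_{k+1}>t\}})$. Observing the bit at threshold $t$ lowers the expected covariance by $c_tc_t^T/w(t)^2$. By Fubini's theorem, as in Hoeffding's covariance identity,

$$\int c_t\,dt=\operatorname{Cov}(\theta_k,y_{k+1})=P_k\phi_k.$$

For every vector $h$, the Cauchy–Schwarz inequality gives

$$\int\frac{(h^Tc_t)^2}{w(t)^2}\,\frac{w(t)}{\bar w}\,dt\ge\frac{(h^TP_k\phi_k)^2}{\bar w^2}\ge\frac{(h^TP_k\phi_k)^2}{20V}.$$

Hence the conditional expectation of $P_{k+1}$ is at most $\mathcal R_k(P_k)$, where $\mathcal R_k$ is the map in (7). We can write

$$\mathcal R_k(P)=I+\tfrac{19}{20}P+\tfrac1{20}\min_g\big[(I-g\phi_k^T)P(I-g\phi_k^T)^T+\sigma^2gg^T\big],$$

where the Kalman gain attains the minimum in the matrix order. So $\mathcal R_k$ is monotone and concave. Jensen's inequality and induction prove the first claim.

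For the second, put $\tau_k=\operatorname{tr}\bar P_k$. Always $\tau_{k+1}\le\tau_k+m$. With $\mathcal G_k$-conditional probability at least $c\lambda_k$, we have $\|\phi_k\|\ge1$ and $|x_k^Th|\ge1/2$, where $h$ is a leading unit eigenvector of $\bar P_k$. In that case,

$$\tau_{k+1}\le\tau_k+m-\frac{\|\bar P_k\|^2}{80(\sigma^2+\|\bar P_k\|)}\le(1-c)\tau_k+C.$$

Thus $\mathbb E_k\tau_{k+1}^2\le(1-c_2\lambda_k+\varepsilon)\tau_k^2+C_\varepsilon$ for some $c_2\in(0,1]$ and every $\varepsilon>0$. Lemma 4, with parameter $c_2$ and $\varepsilon=c_2\alpha/2$, gives $\sup_k\mathbb E\tau_k<\infty$. ∎

## V. AN EXAMPLE

We verify the assumptions analytically for a class containing the signals of [1, Section V]. Let $m\ge2$, let the sensor be fixed, and let

$$\phi_k=A\phi_{k-1}+h_k+w_k,\qquad\phi_0=0.$$

Here $A$ is stable, the $w_k$ are external i.i.d. $N(0,I)$ vectors, and $h_k$ is any uniformly bounded feedback from past observations.

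Given $\mathcal G_k$, the regressor is $N(\bar\phi_k,I)$ with $\bar\phi_k=A\phi_{k-1}+h_k$. So

$$p_k(x)=c_m\int_1^\infty r^{m-1}e^{-\|rx-\bar\phi_k\|^2/2}\,dr.$$

This gives $\lambda_k\ge ce^{-\|\bar\phi_k\|^2}$ and $\Lambda_k\le C(1+\|\bar\phi_k\|)^{m+1}$ for $k\ge1$.

The sequence $\bar\phi_k$ is the sum of a bounded sequence and a centered Gaussian sequence with bounded covariance operator. Hence $\mathbb E\exp(\varepsilon\sum_{i=j}^{k-1}\|\bar\phi_i\|^2)\le e^{k-j}$ for some $\varepsilon>0$. Except with probability $e^{-(k-j)}$, at least half of these indices therefore satisfy $\|\bar\phi_i\|^2\le4/\varepsilon$. This proves (3), so Theorem 1 applies.

If $h_k=0$, the regressors are exogenous and have uniformly bounded densities for $k\ge1$. Under Assumption 4, Theorem 2 then applies as well. In particular, take the five-dimensional example of [1], with thresholds $0$ and $15$, and let its parameter perform a standard Gaussian random walk. The optimal mean square error is of order $n^{2/3}$. With the same regressors and a single movable threshold, it is bounded.

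## VI. CONCLUSIONS

In the Gaussian model, two-sided saturation with bounded thresholds makes bounded-error tracking of a random walk impossible, whatever the inputs. The optimal order is $n^{2/3}$ for the exogenous regressors of Corollary 1, and $n^{1/2}$ for a fixed sensor with freely designed inputs. Theorem 4 shows that this growth is caused by the confined position of the sensor, since one freely placed comparison per step removes it.

Three questions are not settled here: the case of an unknown drift covariance, the sharp rate for exciting exogenous regressors when $m=1$, and whether the $n^{2/3}$ lower bound extends to feedback regressors such as those of Section V.
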